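\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{\bfseries Optimal Choice Model Trees Without Refitting Every Leaf:\\ A Depth-Two Routine and a Black-Box Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A choice model tree divides customers by feature thresholds and gives each segment its own multinomial logit (MNL) demand model.
Zhang, Ruan, Jin, and Teo recently showed how to compute the best such tree of depth $D$ by dynamic programming.
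With $N$ observations and $F$ split candidates, their running-time bound charges a pass over the data to each of the roughly $F^D$ candidate leaves.
We give a deterministic algorithm that solves the same problem to the same additive tolerance in time
$(F^D+\min\{\kappa,F\}^2NF^{D-2})N^{o(1)}$, where $1/\kappa$ is the smallest choice probability that a fitted leaf model assigns on the data.
This form of the bound holds for fixed $D\ge2$, polynomially bounded inputs, inverse-polynomial tolerance, and $N^{o(1)}$ leaf parameters and constraints.
The algorithm needs no distributional or identifiability assumption and is not told $\kappa$.
It rests on a depth-two routine for MNL leaves that replaces most observations by additive Taylor statistics and controls the remainder through a log-determinant potential.
For a fixed number of leaf parameters, we obtain time $N+F^D$ up to polylogarithmic factors.
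Finally, we prove unconditionally that, wherever it dominates, the term $\min\{\kappa,F\}^2NF^{D-2}$ is essentially optimal in all three parameters among algorithms that treat the losses as smooth black boxes.
\end{abstract}

\section{Introduction}

A firm that prices a menu of products from customer features needs a demand model that captures heterogeneity and can still be audited. Choice model trees meet both needs. A few threshold rules assign each customer to a segment, and a choice model fitted to that segment predicts how its members respond to prices \citep{Misic2016,Aouad2023}. An auditable tree must be shallow, so the placement of each threshold matters.

\citet{Zhang2026} introduced optimal choice model trees with multinomial logit leaves (OCMT-MNL), which optimize all splits and leaf parameters together. Their Theorem~1 states that a memoized dynamic program finds the optimum. For $N$ observations, $F$ split candidates, and fixed depth $D$, the stated running time is of order $NF^{D+1}$, apart from the cost of the leaf solver. One factor of $F$ is easily removed, since no splits are enumerated at depth $D$. We therefore take $NF^D$ as the benchmark. It represents one MNL fit on up to $N$ observations for each candidate leaf. Their pruning rules save much of this work in experiments, but no better worst-case bound is proved for them.

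Classification trees avoid this cost. Their leaf losses depend on additive counts, so a \emph{depth-two routine} can evaluate the last two levels of the search from one table \citep{Demirovic2022}. As \citet{Zhang2026} point out, an MNL leaf is a multivariate estimation problem whose cost cannot be read from counts. Each observation enters through a nonlinear function of parameters that change from leaf to leaf.

We construct a depth-two routine for MNL leaves. Two leaves with nearby thresholds can have quite different parameters, but they assign nearly the same utilities to all except a few observations. The other observations can be replaced by Taylor polynomials, whose coefficients add like counts. We apply this replacement recursively on the grid of threshold pairs and show that, at every scale, the exceptions over the whole grid number only about $F^2+\kappa^2N$. Here $\kappa$ is the reciprocal of the smallest fitted choice probability.

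\subsection{Contributions}

We prove three results, and Table~\ref{tab:bounds} compares the running times.

\begin{itemize}
\item \textbf{Faster global estimation.}
We solve the OCMT-MNL estimation problem, with general polyhedral parameter constraints, in time $F^D+\min\{\kappa,F\}^2NF^{D-2}$ times an explicit overhead (Theorem~\ref{thm:main}). The overhead is subpolynomial even when the leaf model has $N^{o(1)}$ parameters. If also $\kappa=N^{o(1)}$, the saving over the benchmark is a factor of $\min\{F^2,N\}/N^{o(1)}$. In particular, once $F\ge\sqrt N$, a candidate leaf is fitted in amortized time $N^{o(1)}$.

\item \textbf{Additive cost for a fixed leaf model.}
When the number of leaf parameters is fixed, a simpler scheme runs in time $N+F^D$ up to polylogarithmic factors (Theorem~\ref{thm:fixed}).

\item \textbf{A matching black-box lower bound.}
The first algorithm uses only the smoothness and curvature of the losses. Every algorithm with this property needs about $\min\{\kappa,F\}^2NF^{D-2}$ loss evaluations in the range where this term dominates, already with $O(\log F)$ leaf parameters (Theorem~\ref{thm:lower}). In this model there is no comparable depth-three routine, and the quadratic dependence on $\kappa$ is necessary. No complexity hypothesis is used.
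\end{itemize}

\begin{table}[htb]
\centering
\caption{Running times for fixed $D\ge2$, omitting factors $N^{o(1)}$. The leaf model has $N^{o(1)}$ parameters and constraints, $\kappa=N^{o(1)}$, and the input scale and inverse tolerance are polynomial in $N$.}\label{tab:bounds}
\smallskip
\begin{tabular}{lccc}
\toprule
 & General $F$ & $F=\sqrt N$ & $F=N$\\
\midrule
\citet{Zhang2026}, as stated & $NF^{D+1}$ & $N^{(D+3)/2}$ & $N^{D+2}$\\
The same algorithm, counted more closely & $NF^{D}$ & $N^{D/2+1}$ & $N^{D+1}$\\
Theorem~\ref{thm:main} & $F^D+NF^{D-2}$ & $N^{D/2}$ & $N^{D}$\\
Theorem~\ref{thm:fixed} (fixed number of parameters) & $F^D+N$ & $N^{D/2}$ & $N^{D}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Our results draw on exact tree search and on methods that share computation among many statistical fits.

\paragraph{Optimal Trees.}
The depth-two routine of \citet{Demirovic2022} is now a standard part of exact solvers, including those for continuous features \citep{Brita2025,Linden2026}. \citet{Bos2024} extend it to constant and simple linear regression leaves, but fit multiple linear leaves one at a time. \citet{Wang2026} scan thresholds for ridge regression leaves by rank-one Cholesky updates within a lookahead search. These accelerations all use exact sufficient statistics. For choice models, \citet{Misic2016} and \citet{Aouad2023} build the tree greedily. The closest work is \citet{Zhang2026}, whose formulation and Bellman recursion we adopt. To our knowledge, theirs is the only previous running-time bound for OCMT-MNL.

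\paragraph{Fitting Many Related Models.}
\citet{Huggins2017} use polynomial approximations of the log-likelihood as approximate sufficient statistics for generalized linear models. Theorem~\ref{thm:fixed} combines their idea with summed-area tables \citep{Crow1984}. At high accuracy, such an approximation has logarithmic degree and becomes too large as the dimension grows. The higher-order infinitesimal jackknife of \citet{Giordano2019} expands an estimator around one fit, with error bounds that require a well-conditioned Hessian and a small change in the data weights. \citet{Broelemann2019} and \citet{ZhangDawn2023} use gradient steps in place of refits to score splits and change points. Coresets and sparsifiers \citep{Munteanu2018,Jambulapati2024} give relative error with size polynomial in its inverse, so they do not shrink a leaf at the additive tolerance required here.

\paragraph{Origins of the Techniques.}
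Shrinking a problem recursively over a known sequence of updates goes back at least to \citet{Eppstein1994}. Treating a few terms exactly and the rest by expansions is the principle of the fast multipole method \citep{Greengard1987}. Removing observations by means of a region known to contain the optimizer is the principle of safe screening \citep{Ogawa2013}. Log-determinant potentials are standard in linear bandits and online row sampling \citep{Abbasi2011,Cohen2016}, and hiding a small perturbation is the classical route to oracle lower bounds \citep{Nemirovski1983}. What is new here is their combination on the threshold grid, the amortized analysis that saves two levels of the search, and the instance showing that this analysis is tight.

\subsection{Organization}

Section~\ref{sec:model} states the problem and its parameters. Section~\ref{sec:dp} presents the algorithms, and Section~\ref{sec:lower} presents the lower bound. Section~\ref{sec:conclusions} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

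\section{Model and Problem Formulation}\label{sec:model}

We first recall the estimation problem of \citet{Zhang2026}. We then introduce the quantities that govern our running times.

\subsection{Penalized Estimation of Choice Model Trees}

There are $J$ products and a no-purchase option, indexed by $0$. Observation $i\in[N]:=\{1,\dots,N\}$ has covariates $x_i$, prices $p_{ij}\ge0$, and a choice $y_i\in\{0,\dots,J\}$. A leaf has parameters $\theta=(\alpha,\beta,\gamma)$ in a nonempty polyhedron $\Theta\subseteq\R^{N_0}$ given by $m_\Theta$ inequalities. The utility of product $j$ is $a_{ij}^\top\theta=\alpha_j+\beta^\top x_i-\gamma_jp_{ij}$. Thus $J+1$ and the number of covariates are both at most $N_0$. Let $A_i\in\R^{J\times N_0}$ have rows $a_{ij}^\top$. For $u\in\R^J$, put $u_0=0$ and
\[
\psi(u)=\log\sum_{j=0}^Je^{u_j},\qquad \pi_j(u)=e^{u_j-\psi(u)},\qquad \phi_i(u)=\psi(u)-u_{y_i}.
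\]
The negative log-likelihood of observation $i$ is $\ell_i(\theta)=\phi_i(A_i\theta)$. For $S\subseteq[N]$, write $\cL_S=\sum_{i\in S}\ell_i$. Given a penalty $\lambda\ge0$ and a minimum leaf size $N_{\min}\in[N]$, the leaf cost is
\[
H(S)=\lambda N_0+\min_{\theta\in\Theta}\cL_S(\theta)\quad\text{if }|S|\ge N_{\min},\qquad H(S)=+\infty\quad\text{otherwise}.
\]

Each of the $F\ge1$ split candidates compares one covariate with a threshold; a binary covariate has a single threshold. A candidate gives two \emph{conditions}, one for each side. We assume that thresholds on the same covariate induce distinct nontrivial partitions of the data, so $F\le NN_0$. The estimation problem is to minimize the sum of the leaf costs over all trees of depth at most $D$. Throughout, $D\ge2$.

A \emph{cell of order $d$} is the set of observations satisfying a conjunction of $d$ conditions on distinct candidates. The number of such conjunctions of length at most $d$ is
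\[
M_d=\sum_{k=0}^d\binom Fk2^k .
\]
A \emph{candidate leaf} is a cell of order at most $D$ with at least $N_{\min}$ observations. If $S^{f,0}$ and $S^{f,1}$ are the two parts into which candidate $f$ divides $S$, the optimal value is $V([N],0)$, where $V(S,D)=H(S)$ and
\begin{equation}\label{eq:bellman}
V(S,d)=\min\Bigl\{H(S),\ \min_f\bigl[V(S^{f,0},d+1)+V(S^{f,1},d+1)\bigr]\Bigr\},\qquad d<D.
\end{equation}
Theorem~1 of \citet{Zhang2026} bounds the time for this recursion, with leaves fitted to tolerance $\eps$, by
\begin{equation}\label{eq:old}
O\Bigl(M_D\bigl[\overline m_{\rm Newt}\{NN_0^2+m_\Theta N_0+\mathcal T_{\rm QP}\}+FN\bigr]\Bigr).
\end{equation}
Here $\overline m_{\rm Newt}$ is the largest number of Newton iterations for a leaf, and $\mathcal T_{\rm QP}$ is the cost of one quadratic subproblem. We read the tolerance $\eps\in(0,1]$ as an additive error in the leaf objective, which yields a tree within $2^D\eps$ of the optimum. As in \eqref{eq:old}, we count operations on real numbers, including elementary functions.

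\subsection{Scale and Curvature}

Like \citet{Zhang2026}, we assume that each candidate leaf $S$ has a minimizer $\theta_S$. If there are several, any one may be fixed. The input includes a parametrization of the affine hull of $\Theta$ and a \emph{scale bound} $\rho\ge2$ with three properties: $\|A_i\|_{\rm F}\le\rho$ for all $i$; every $\theta_S$ lies in $\Theta_\rho:=\{\theta\in\Theta:\|\theta\|\le\rho\}$; and $\Theta_\rho$ contains a ball of radius $1/\rho$ within the affine hull. Every sufficiently large $\rho$ qualifies. Unmarked norms are Euclidean norms or the induced operator norms. Define
\[
W=\frac{NN_0\rho}{\eps},\qquad
\kappa=\max_{S}\ \max_{i\in[N]}\ \max_{0\le j\le J}\frac1{\pi_j(A_i\theta_S)},
\]
where $S$ ranges over the candidate leaves and $i$ ranges over all observations, including those outside $S$. The number $\kappa$ is always finite. It resembles the curvature constant of MNL bandits \citep{Oh2019} and depends only on the fitted parameters. For example, $\kappa\le(J+1)e^{2R}$ if all fitted utilities lie in $[-R,R]$.

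Fix an integer $r\ge1$, which will be the degree of the Taylor polynomials. Call a $C^{r+1}$ function $\phi:\R^J\to\R$ \emph{regular} if, at every point,
\begin{equation}\label{eq:regular}
\|\nabla\phi\|\le2,\qquad \nabla^2\phi\succeq\tfrac12\nabla^2\psi,\qquad \|\nabla^{r+1}\phi\|\le2^{r+2}(r+1)!.
\end{equation}

\begin{lemma}[Regularity of the MNL loss]\label{lem:regular}
Each MNL loss $\phi_i$ is regular, with $\|\nabla\phi_i\|\le\sqrt2$ and $\|\nabla^{r+1}\phi_i\|\le1.1\cdot2^{r+1}(r+1)!$. Moreover, $\nabla^2\psi(u)\succeq(J+1)^{-1}\min_j\pi_j(u)\,I$.
\end{lemma}

The analysis of our main algorithm uses only \eqref{eq:regular}. It therefore applies to any regular losses $\phi_1,\dots,\phi_N$ whose derivatives up to order $r$ can be evaluated, with $\kappa$ defined by the same formula.

\section{Dynamic Programming with Shared Leaf Estimation}\label{sec:dp}

Once the leaf costs are tabulated, recursion \eqref{eq:bellman} no longer touches the data. The task is therefore to fit all candidate leaves together.

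\subsection{Main Result}

\begin{theorem}[Optimality and complexity]\label{thm:main}
For every integer $r\ge1$, there is a deterministic algorithm, not given $\kappa$, that computes the cost of every candidate leaf to within $\eps$. It returns a feasible tree and leaf parameters whose objective is within $2^D\eps$ of the optimum. Its running time is
\[
O\Bigl(M_{D-2}\bigl[F^2+\min\{\kappa,F\}^2N\bigr]\,\Gamma_r\Bigr),
\quad
\Gamma_r=W^{4/(r+1)}(N_0+1)^{2r}\poly(N_0,m_\Theta,D,r,\log W).
\]
For $r=\lceil\sqrt{\log W/\log N_0}\,\rceil$, the overhead is $\Gamma_r=\exp\{O(\sqrt{\log N_0\log W})\}\poly(m_\Theta,D)$.
\end{theorem}

In \eqref{eq:old} the sample size multiplies $M_D$, whereas here it multiplies $M_{D-2}$. If $D$ is fixed, $N_0$ and $m_\Theta$ are $N^{o(1)}$, and $\rho/\eps=N^{O(1)}$, then the last choice of $r$ gives $\Gamma_r=N^{o(1)}$ and the bound in the abstract. The returned tree is exactly optimal whenever $2^D\eps$ is smaller than the gap between the two lowest distinct tree values.

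\subsection{Threshold Grids and Stability of the Fit}

For one covariate and one direction of inequality, the conditions define nested sets of observations. Append $[N]$ and call the result a \emph{chain}. There are at most $2N_0$ chains, of total length at most $4F$. Fix a cell $C$ of order at most $D-2$ and two chains $X_1\subseteq\dots\subseteq X_{B_1}$ and $Y_1\subseteq\dots\subseteq Y_{B_2}$. They define the \emph{grid}
\[
S_t=C\cap X_{t_1}\cap Y_{t_2},\qquad t\in[B_1]\times[B_2].
\]
Every candidate leaf appears in some grid. Each $i\in C$ has an \emph{entry point} $e(i)$ such that $i\in S_t$ if and only if $t\ge e(i)$ coordinatewise.

We measure a change in parameters by its effect on utilities. Let
\[
G_S=\rho^{-2}I+\sum_{i\in S}A_i^\top A_i,\qquad \|\Delta\|_S^2=\Delta^\top G_S\Delta .
\]
The term $\rho^{-2}I$ only makes $G_S$ invertible; the objective itself is not regularized. In each of these norms, $\Theta_\rho$ has diameter at most $\Lambda:=3\sqrt N\rho^2$. For a guess $K\ge1$ of $\kappa$, put $\mu=1/\{16K(J+1)\}$.

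\begin{lemma}[Stability]\label{lem:stability}
Suppose $K\ge\kappa$, and let $S\subseteq T$ be candidate leaves.
\begin{enumerate}
\item[\textup{(i)}] If $\theta\in\Theta_\rho$ and $\cL_S(\theta)\le\cL_S(\theta_S)+\mu/2$, then $\|\theta-\theta_S\|_S\le3$.
\item[\textup{(ii)}] With $k=|T\setminus S|$ and $\delta=\log\det G_T-\log\det G_S$,
\[
\|\theta_T-\theta_S\|_S\le2+3\mu^{-1}\sqrt{k\min\{1,\delta\}}.
\]
\end{enumerate}
\end{lemma}

We apply the lemma on a hierarchy of blocks. Let $\bar l=\lceil\log_2(N+1)\rceil$. At level $l\in\{0,\dots,\bar l\}$, group the indices $s$ of the first chain by the value of $\lfloor|X_s|/2^{\bar l-l}\rfloor$, and do the same for the second chain. This divides each chain into at most $2^l$ intervals. A \emph{block} is a product of two intervals. Level $0$ has one block, and each block divides into at most four at the next level. For a block $v$, let $S_v^-$ and $S_v^+$ be the sets at its lowest and highest corners, and define
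\[
k_v=|S_v^+\setminus S_v^-|,\qquad \delta_v=\log\det G_{S_v^+}-\log\det G_{S_v^-},\qquad
R_v=8+3\mu^{-1}\sqrt{k_v\min\{1,\delta_v\}}.
\]
Write $\|\cdot\|_v$ for $\|\cdot\|_{S_v^-}$. At the last level, all points of a block represent the same set.

\begin{lemma}[Total movement]\label{lem:potential}
At every level, $\sum_vk_v\delta_v\le8NN_0\log(1+N\rho^4)$.
\end{lemma}

Passing to the next level can quadruple the number of blocks, but on average it halves both $k_v$ and $\delta_v$. The two effects cancel, which is why two levels of the tree search can be handled at once.

\subsection{The Depth-Two Routine}

Each block $v$ computes a center $c_v$, which is an approximate fit of $S_v^+$. If $K\ge\kappa$, all fits in the block lie within distance $R_v$ of $c_v$ in the norm $\|\cdot\|_v$. The \emph{leverage}
\[
\tau_{iv}=\tr\bigl(A_iG_{S_v^-}^{-1}A_i^\top\bigr)
\]
converts this distance into utilities, since $\|A_i\Delta\|^2\le\tau_{iv}\|\Delta\|_v^2$ by Cauchy--Schwarz. An observation of small leverage is \emph{retired}: throughout the block, its loss is replaced by a Taylor polynomial about $c_v$. The other observations are passed to the children. Algorithm~\ref{alg:grid} gives the details, with working tolerance $\xi$ and expansion radius $\eta$ defined by
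\begin{equation}\label{eq:parameters}
\xi=\min\Bigl\{\frac{\eps}{2\Lambda},\frac\mu2\Bigr\},\qquad 4(r+1)N(2\eta)^{r+1}=\frac\xi4 .
\end{equation}
A \emph{$\xi$-minimizer} is a feasible point whose value is within $\xi$ of the minimum.

\begin{algorithm}[htb]
\caption{Depth-two routine for one grid and one guess $K$}\label{alg:grid}
\begin{algorithmic}[1]
\State Tabulate $|S_t|$ and $G_{S_t}$, and set the polynomial $P_t\gets0$, for all grid points $t$
\For{$l=0,\dots,\bar l$}
\ForAll{blocks $v$ at level $l$ with $|S_v^+|\ge N_{\min}$}
\State $I_v\gets C$ if $l=0$, and $I_v\gets E_{\mathrm{parent}(v)}\cap S_v^+$ otherwise
\State $\widetilde\cL_v\gets P_t+\sum_{i\in I_v}\ell_i$, where $t$ is the highest corner of $v$
\State $\Omega_v\gets\{\theta\in\Theta_\rho:\|\theta-c_w\|_w\le2R_w\text{ for all proper ancestors }w\text{ of }v\}$
\State Using $\widetilde\cL_v$ and Lemma~\ref{lem:ellipsoid}, find a $\xi$-minimizer $c_v$ of $\cL_{S_v^+}$ over $\Omega_v$\label{line:fit}
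\State \textbf{if} $\|c_v-c_w\|_w>R_w$ for some proper ancestor $w$ \textbf{then abort}\label{line:test}
\State $E_v\gets\{i\in I_v:\tau_{iv}>\eta^2/(4R_v^2)\}$
\ForAll{$i\in I_v\setminus E_v$}
\State Form the degree-$r$ Taylor polynomial of $\ell_i$ about $c_v$
\State Schedule its addition to $P_t$ for all $t\in v$ with $t\ge e(i)$
\EndFor
\State \textbf{if} $l=\bar l$ \textbf{then} report $c_v$ and $\widetilde\cL_v(c_v)$ for all $t\in v$
\EndFor
\State Carry out all scheduled additions with one pass of cumulative sums
\EndFor
\end{algorithmic}
\end{algorithm}

The surrogate $\widetilde\cL_v$ need not be convex. It serves only as an inexact first-order oracle for the true convex loss, which is enough for the ellipsoid method. We use the following standard fact and include its proof.

\begin{lemma}[Fitting with an inexact oracle]\label{lem:ellipsoid}
Let $\xi\in(0,1]$. Let $\Omega\subseteq\Theta_\rho$ be a closed convex set that has a separation oracle and contains a translate of $\Lambda^{-1}\Theta_\rho$. Suppose that at each $\theta\in\Omega$ we can obtain a number $\widetilde\cL(\theta)$ and a vector $\tilde g(\theta)$ with
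\begin{equation}\label{eq:oracle}
|\widetilde\cL(\theta)-\cL_S(\theta)|\le\xi/4,\qquad
|\langle\tilde g(\theta)-\nabla\cL_S(\theta),\theta'-\theta\rangle|\le\xi/4\quad\text{for all }\theta'\in\Omega.
\end{equation}
Then $O(N_0^2\log(N\rho/\xi))$ ellipsoid iterations produce a $\xi$-minimizer of $\cL_S$ over $\Omega$.
\end{lemma}

\begin{proposition}[Certified fits]\label{prop:correct}
For any $K\ge1$, a run of Algorithm~\ref{alg:grid} that does not abort reports, for each candidate leaf $S$ in the grid, a point $\hat\theta\in\Theta_\rho$ and a value $\widehat\cL$ with
\begin{equation}\label{eq:output}
\cL_S(\hat\theta)\le\cL_S(\theta_S)+\eps/2,\qquad|\widehat\cL-\cL_S(\hat\theta)|\le\eps/4 .
\end{equation}
If $K\ge\kappa$, the run does not abort.
\end{proposition}

Line~\ref{line:test} checks that the fit lies well inside the region on which the expansions are valid. Convexity then certifies it against all of $\Theta$. A guess that is too small can cause an abort but never a wrong answer, so $K$ can be found by doubling.

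\begin{proposition}[Work per grid]\label{prop:work}
For $1\le K\le F$, every processed block has $|E_v|\le12N_0R_v^2/\eta^2$, and Algorithm~\ref{alg:grid} takes time $O((B_1B_2+K^2N)\Gamma_r)$.
\end{proposition}

Theorem~\ref{thm:main} follows by running the routine on every grid; see Appendix~\ref{app:main}.

\subsection{A Fixed Number of Leaf Parameters}

Algorithm~\ref{alg:grid} chooses expansion points adaptively because a high-dimensional parameter space is too large to cover in advance. In fixed dimension a cover is affordable, and one set of statistics serves every leaf.

\begin{theorem}[Additive running time]\label{thm:fixed}
Fix $N_0$ and $D$. For MNL losses and a given bound $\bar\kappa\ge\kappa$, the output of Theorem~\ref{thm:main} can be computed deterministically in time
\[
(N+F^D)\,\{\log(\bar\kappa W)\}^{O(N_0)}\poly(m_\Theta).
\]
\end{theorem}

\section{A Lower Bound for Black-Box Leaf Estimation}\label{sec:lower}

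Theorem~\ref{thm:fixed} raises the question of whether the second term in Theorem~\ref{thm:main} is an artifact of the analysis. We show that it is not. A \emph{black-box algorithm} receives the entire instance except the functions $\phi_i$, which it knows only to be regular. A query $(i,u)$ returns the value and the derivatives of $\phi_i$ at $u$. All other computation is free. The algorithm of Theorem~\ref{thm:main} is of this kind, as is recursion \eqref{eq:bellman} with Newton fits at the leaves.

\begin{theorem}[Query lower bound]\label{thm:lower}
Fix $D\ge2$ and $r\ge1$. There are constants $c_0,c_1>0$ with the following property. Let $F\ge2D$ be a multiple of $D$, let $1\le\nu\le F$, and suppose that
\[
N\ge c_1F\log F\qquad\text{and}\qquad\nu^2N\ge c_1(F\log F)^2 .
\]
There is a family of instances with $N$ observations, $F$ split candidates, regular losses, $N_0+m_\Theta=O(\log F)$, $\rho=O(\log^2F)$, and $\kappa=O(\nu\log F)$ for which the following holds. Any randomized black-box algorithm that, on each instance, returns a solution within $c_0/(\nu\log^2F)$ of the optimum with probability at least $2/3$ must make at least
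\[
c_0\,\frac{\nu^2NF^{D-2}}{\log^2F}
\]
queries in the worst case.
\end{theorem}

On these instances, Theorem~\ref{thm:main} uses at most $\nu^2NF^{D-2}\cdot N^{8/(r+1)}$ queries up to polylogarithmic factors. The exponents of $N$, $F$, and $\kappa$ therefore match as $r$ grows. Up to logarithms, the second condition on $N$ says that the second term in Theorem~\ref{thm:main} dominates the first. Taking $\nu=F$ shows that the benchmark $NF^D$ is essentially optimal in this model once $\kappa$ is about $F$.

In the construction, every choice of $D$ thresholds drives the fitted price sensitivities of one leaf to a different vertex of $\Theta$, and all these trees tie. A slight change in one observation's loss near one vertex breaks the tie. The algorithm must search over pairs of an observation and a vertex to find it.

\section{Conclusions}\label{sec:conclusions}

MNL leaves admit a depth-two routine although they lack additive sufficient statistics. When fitted probabilities are not extreme and the leaf model is small relative to the sample, the last two levels of the tree search cost one pass over the data plus one table entry per leaf, up to a subpolynomial factor.

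These are asymptotic results in the real-number model, and we report no experiments. The gain requires many thresholds per covariate. With the four to fifteen bins used by \citet{Zhang2026}, the overhead $\Gamma_r$ would outweigh it. The lower bound concerns black-box algorithms and does not exclude a faster method that exploits the closed form of the MNL loss. We also leave open whether the term $F^D$, which any method that tabulates all leaves must pay, can be avoided.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{Abbasi2011}
Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Aouad et~al.(2023)]{Aouad2023}
Aouad A, Elmachtoub AN, Ferreira KJ, McNellis R (2023) Market segmentation trees. \emph{Manufacturing \& Service Operations Management} 25(2):648--667.

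\bibitem[Awerbuch and Kleinberg(2008)]{Awerbuch2008}
Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences} 74(1):97--114.

\bibitem[Banach(1938)]{Banach1938}
Banach S (1938) \"Uber homogene Polynome in $(L^2)$. \emph{Studia Mathematica} 7:36--44.

\bibitem[Bri\c{t}a et~al.(2025)]{Brita2025}
Bri\c{t}a CE, van der Linden JGM, Demirovi\'c E (2025) Optimal classification trees for continuous feature data using dynamic programming with branch-and-bound. \emph{AAAI Conference on Artificial Intelligence}.

\bibitem[Broelemann and Kasneci(2019)]{Broelemann2019}
Broelemann K, Kasneci G (2019) A gradient-based split criterion for highly accurate and transparent model trees. \emph{IJCAI}. arXiv:1809.09703.

\bibitem[Cohen et~al.(2016)]{Cohen2016}
Cohen MB, Musco C, Pachocki J (2016) Online row sampling. \emph{APPROX/RANDOM}.

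\bibitem[Crow(1984)]{Crow1984}
Crow FC (1984) Summed-area tables for texture mapping. \emph{SIGGRAPH}, 207--212.

\bibitem[Demirovi\'c et~al.(2022)]{Demirovic2022}
Demirovi\'c E, Lukina A, Hebrard E, Chan J, Bailey J, Leckie C, Ramamohanarao K, Stuckey PJ (2022) MurTree: Optimal decision trees via dynamic programming and search. \emph{Journal of Machine Learning Research} 23(26):1--47.

\bibitem[Eppstein(1994)]{Eppstein1994}
Eppstein D (1994) Offline algorithms for dynamic minimum spanning tree problems. \emph{Journal of Algorithms} 17(2):237--250.

\bibitem[Giordano et~al.(2019)]{Giordano2019}
Giordano R, Jordan MI, Broderick T (2019) A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.

\bibitem[Greengard and Rokhlin(1987)]{Greengard1987}
Greengard L, Rokhlin V (1987) A fast algorithm for particle simulations. \emph{Journal of Computational Physics} 73(2):325--348.

\bibitem[Gr\"otschel et~al.(1988)]{GLS1988}
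Gr\"otschel M, Lov\'asz L, Schrijver A (1988) \emph{Geometric Algorithms and Combinatorial Optimization} (Springer).

\bibitem[Huggins et~al.(2017)]{Huggins2017}
Huggins JH, Adams RP, Broderick T (2017) PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{Advances in Neural Information Processing Systems} 30. arXiv:1709.09216.

\bibitem[Jambulapati et~al.(2024)]{Jambulapati2024}
Jambulapati A, Lee JR, Liu YP, Sidford A (2024) Sparsifying generalized linear models. \emph{STOC}. arXiv:2311.18145.

\bibitem[Mi\v{s}i\'c(2016)]{Misic2016}
Mi\v{s}i\'c VV (2016) \emph{Data, Models and Decisions for Large-Scale Stochastic Optimization Problems}. PhD thesis, MIT.

\bibitem[Munteanu et~al.(2018)]{Munteanu2018}
Munteanu A, Schwiegelshohn C, Sohler C, Woodruff DP (2018) On coresets for logistic regression. \emph{Advances in Neural Information Processing Systems} 31. arXiv:1805.08571.

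\bibitem[Nemirovski and Yudin(1983)]{Nemirovski1983}
Nemirovski AS, Yudin DB (1983) \emph{Problem Complexity and Method Efficiency in Optimization} (Wiley).

\bibitem[Ogawa et~al.(2013)]{Ogawa2013}
Ogawa K, Suzuki Y, Takeuchi I (2013) Safe screening of non-support vectors in pathwise SVM computation. \emph{ICML}.

\bibitem[Oh and Iyengar(2019)]{Oh2019}
Oh M, Iyengar G (2019) Thompson sampling for multinomial logit contextual bandits. \emph{Advances in Neural Information Processing Systems} 32.

\bibitem[van den Bos et~al.(2024)]{Bos2024}
van den Bos M, van der Linden JGM, Demirovi\'c E (2024) Piecewise constant and linear regression trees: An optimal dynamic programming approach. \emph{ICML}, PMLR 235:48994--49007.

\bibitem[van der Linden et~al.(2026)]{Linden2026}
van der Linden JGM, van den Bos M, Demirovi\'c E (2026) Search strategies for optimal classification and regression trees. arXiv:2607.28170.

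\bibitem[Wang et~al.(2026)]{Wang2026}
Wang Y, McTavish H, Babbar V, Seltzer M, Rudin C (2026) CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840.

\bibitem[Zhang et~al.(2026)]{Zhang2026}
Zhang J, Ruan Y, Jin X, Teo CP (2026) Learning choice model trees for feature-based multi-product pricing: Exact optimization and field evidence. arXiv:2609.16952.

\bibitem[Zhang and Dawn(2023)]{ZhangDawn2023}
Zhang X, Dawn T (2023) Sequential gradient descent and quasi-Newton's method for change-point analysis. \emph{AISTATS}. arXiv:2210.12235.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We begin with the four lemmas and then analyze the depth-two routine. The three theorems come last.

\subsection{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
The gradient of $\phi_i$ consists of $J$ coordinates of a difference of two probability vectors, so its norm is at most $\sqrt2$. Also $\nabla^2\phi_i=\nabla^2\psi$. For $h\in\R^J$, set $h_0=0$ and $\bar h=\sum_j\pi_jh_j$. Then
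\[
h^\top\nabla^2\psi\,h=\sum_{j=0}^J\pi_j(h_j-\bar h)^2
\ge\min_j\pi_j\Bigl(\|h\|^2-\frac{(\sum_jh_j)^2}{J+1}\Bigr)
\ge\frac{\min_j\pi_j}{J+1}\|h\|^2 .
\]

Now let $\|h\|\le1$. For complex $s$ with $|s|\le1/2$, the sum $\sum_j\pi_j(u)e^{sh_j}$ is within $e^{1/2}-1<0.65$ of $1$. Hence $\psi(u+sh)-\psi(u)=\log\sum_j\pi_j(u)e^{sh_j}$ extends analytically to this disk, with modulus at most $-\log0.35<1.1$. Cauchy's estimate gives $|\nabla^k\psi(u)[h,\dots,h]|\le1.1\cdot2^kk!$. The norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal \citep{Banach1938}. Taking $k=r+1\ge2$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stability}}

\begin{proof}
The set $U=\{u:\psi(u)-u_j\le\log K\text{ for }0\le j\le J\}$ is convex and contains $A_i\theta_S$ and $A_i\theta_T$ for all $i\in[N]$. Its points satisfy $|u_j|=|\log(\pi_j/\pi_0)|\le\log K$. Moving $u$ by at most $1$ changes each $\pi_j$ by a factor of at most $e^2<8$. By \eqref{eq:regular} and Lemma~\ref{lem:regular}, we therefore have $\nabla^2\phi_i\succeq\mu I$ within distance $1$ of $U$.

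\medskip\noindent\textbf{Part (i).}
Put $u_i=A_i\theta_S$ and $h_i=A_i(\theta-\theta_S)$. Then
\[
\phi_i(u_i+h_i)-\phi_i(u_i)-\langle\nabla\phi_i(u_i),h_i\rangle\ge\frac\mu2\min\{\|h_i\|^2,\|h_i\|\}.
\]
This follows from the Hessian bound when $\|h_i\|\le1$, and then from convexity along the ray when $\|h_i\|>1$. Sum over $i\in S$ and use $\langle\nabla\cL_S(\theta_S),\theta-\theta_S\rangle\ge0$ to obtain $\sum_{i\in S}\min\{\|h_i\|^2,\|h_i\|\}\le1$. Thus $\|h_i\|\le1$ for all $i\in S$, and $\sum_{i\in S}\|h_i\|^2\le1$. Since $\rho^{-2}\|\theta-\theta_S\|^2\le4$, we get $\|\theta-\theta_S\|_S^2\le5$.

\medskip\noindent\textbf{Part (ii).}
Let $\Delta=\theta_T-\theta_S$ and $z=\|\Delta\|_S$. Optimality gives $\langle\nabla\cL_S(\theta_S),\Delta\rangle\ge0\ge\langle\nabla\cL_T(\theta_T),\Delta\rangle$. Consequently,
\begin{equation}\label{eq:vi}
\mu(z^2-4)\le\langle\nabla\cL_S(\theta_T)-\nabla\cL_S(\theta_S),\Delta\rangle
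\le-\langle\nabla\cL_{T\setminus S}(\theta_T),\Delta\rangle
\le2\sum_{i\in T\setminus S}\|A_i\Delta\| .
\end{equation}
Each $\|A_i\Delta\|$ is at most $2\sqrt J\log K\le1/\mu$. Hence $z^2\le4+2k/\mu^2$, which proves the claim when $\delta>1$.

Suppose $\delta\le1$. The eigenvalues of $G_S^{-1}G_T$ are at least $1$ and have product $e^\delta$, so
\begin{equation}\label{eq:loewner}
G_T\preceq e^\delta G_S\preceq(1+2\delta)G_S .
\end{equation}
Thus $\sum_{i\in T\setminus S}\|A_i\Delta\|^2\le2\delta z^2$. Applying Cauchy--Schwarz in \eqref{eq:vi} gives $z^2\le4+2\mu^{-1}\sqrt{2k\delta}\,z$, and so $z\le2+2\mu^{-1}\sqrt{2k\delta}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}

\begin{proof}
Fix a level $l$. Within one interval of a chain, the set sizes differ by less than $2^{\bar l-l}$. Hence $k_v\le2^{\bar l-l+1}$ for every block.

Number the intervals of each chain in increasing order, and group the blocks by the difference of their two interval numbers. This gives fewer than $2^{l+1}$ diagonals. If $v'$ follows $v$ on a diagonal, then $S_v^+\subseteq S_{v'}^-$. Since $\log\det G_S$ is monotone in $S$, the sum of $\delta_v$ along a diagonal is at most
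\[
\log\det G_{[N]}-\log\det G_\emptyset\le N_0\log(1+N\rho^4).
\]
The claim follows because $2^{l+1}\cdot2^{\bar l-l+1}=4\cdot2^{\bar l}\le8N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}

\begin{proof}
Work in the affine hull of $\Theta$, which we may assume has positive dimension. Start the ellipsoid method from the intersection of this hull with the ball $\|\theta\|\le\rho$. At a center outside $\Omega$, cut with a separating hyperplane. At a center $\theta\in\Omega$, record $\theta$ and keep the halfspace $\langle\tilde g(\theta),\theta'-\theta\rangle\le0$. If $\tilde g(\theta)$ is orthogonal to the hull, then \eqref{eq:oracle} and convexity show that $\theta$ is a $\xi/4$-minimizer, and we return it. Otherwise each cut multiplies the volume by at most $e^{-1/(2N_0+2)}$ \citep{GLS1988}.

The loss $\cL_S$ varies by at most $4N\rho^2$ on $\Theta_\rho$. Shrink $\Omega$ toward a minimizer of $\cL_S$ over $\Omega$ by the factor $s=\xi/(16N\rho^2)$. The resulting set consists of $\xi/4$-minimizers and contains a ball of radius $s/(\Lambda\rho)$. Comparing volumes, we see that within $O(N_0^2\log(N\rho/\xi))$ iterations some point $\theta'$ of this set is cut off. This can only happen at a recorded center $\theta$, with $\langle\tilde g(\theta),\theta'-\theta\rangle>0$. By \eqref{eq:oracle} and convexity, $\cL_S(\theta)\le\cL_S(\theta')+\xi/4$, so $\theta$ is a $\xi/2$-minimizer. The recorded center with the smallest value of $\widetilde\cL$ is therefore a $\xi$-minimizer.
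\end{proof}

\subsection{Proof of Proposition~\ref{prop:correct}}

\begin{proof}
The parent of a processed block is processed, and every candidate leaf in the grid equals $S_v^+$ for a block $v$ at the last level. Consider a block $v$ reached before any abort, and write $S=S_v^+$.

\medskip\noindent\textbf{Accuracy of the surrogate.}
By induction on the level, for each $t\in v$ the polynomial $P_t$ is a sum of exactly one Taylor polynomial for each $i\in S_t\setminus I_v$. That polynomial is centered at $c_w$, where $w$ is the proper ancestor at which $i$ was retired. For $\theta\in\Omega_v$,
\[
\|A_i(\theta-c_w)\|\le\sqrt{\tau_{iw}}\cdot2R_w\le\eta .
\]
By \eqref{eq:regular}, within distance $\eta$ of its center the degree-$r$ Taylor polynomial of $\phi_i$ has
\begin{equation}\label{eq:taylor}
\text{value error at most }2^{r+2}\eta^{r+1}\quad\text{and}\quad\text{gradient error at most }2^{r+2}(r+1)\eta^r .
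\end{equation}
Also $\|A_i(\theta'-\theta)\|\le2\eta$ for $\theta,\theta'\in\Omega_v$. Summing over at most $N$ retired observations and using \eqref{eq:parameters}, we find that $\widetilde\cL_v$ and its gradient satisfy \eqref{eq:oracle} on $\Omega_v$.

\medskip\noindent\textbf{Size of the region.}
Call $c\in\Theta_\rho$ \emph{central} if $\|c-c_w\|_w\le R_w$ for all proper ancestors $w$ of $v$. Since $R_w\ge1$ and $\Theta_\rho$ has diameter at most $\Lambda$ in each norm, every central point satisfies
\begin{equation}\label{eq:central}
c+\Lambda^{-1}(\Theta_\rho-c)\subseteq\Omega_v .
\end{equation}
The center of the parent of $v$ is central, because it passed its own test. At the root, every point is central. Hence Lemma~\ref{lem:ellipsoid} applies, and line~\ref{line:fit} can be carried out.

\medskip\noindent\textbf{The test certifies the fit.}
If $c_v$ passes the test, it is central. By \eqref{eq:central} and convexity,
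\[
\cL_S(c_v)-\xi\le\cL_S\bigl(c_v+\Lambda^{-1}(\theta_S-c_v)\bigr)\le\cL_S(c_v)-\Lambda^{-1}\{\cL_S(c_v)-\cL_S(\theta_S)\}.
\]
Thus $\cL_S(c_v)-\cL_S(\theta_S)\le\Lambda\xi\le\eps/2$. The reported value has error at most $\xi/4\le\eps/4$. This proves \eqref{eq:output} for every $K$.

\medskip\noindent\textbf{No abort when $K\ge\kappa$.}
We show by induction on the level that $c_v$ is a $\xi$-minimizer of $\cL_S$ over all of $\Theta$ and passes the test. Let $\theta\in\Theta_\rho$ be any $\xi$-minimizer of $\cL_S$ over $\Theta$. Let $w$ be a proper ancestor and put $T=S_w^+$. Then $S_w^-\subseteq S\subseteq T$, so the pair $(S,T)$ has $k\le k_w$ and $\delta\le\delta_w$. Since $\xi\le\mu/2$, Lemma~\ref{lem:stability} and the induction hypothesis give
\[
\|\theta-c_w\|_w\le\|\theta-\theta_S\|_S+\|\theta_S-\theta_T\|_S+\|\theta_T-c_w\|_T\le R_w .
\]
So every such $\theta$ is central. In particular $\theta_S\in\Omega_v$. It follows that $c_v$ is itself a $\xi$-minimizer over $\Theta$, and hence is central.
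\end{proof}

\subsection{Proof of Proposition~\ref{prop:work}}

\begin{proof}
\textbf{List sizes.}
Every member of $E_v$ lies in $S_v^+$ and has leverage above $\eta^2/(4R_v^2)$. If $\delta_v\le1$, then \eqref{eq:loewner}, which holds for any nested pair of sets, gives
\[
\sum_{i\in S_v^+}\tau_{iv}\le\tr\bigl(G_{S_v^-}^{-1}G_{S_v^+}\bigr)\le3N_0 .
\]
Thus $|E_v|\le12N_0R_v^2/\eta^2$. If $\delta_v>1$, then $k_v\le R_v^2$, and the leverages over $S_v^-$ sum to at most $N_0$. Thus $|E_v|\le R_v^2+4N_0R_v^2/\eta^2$, which implies the same bound because $\eta\le1$.

A level has at most $B_1B_2$ blocks. By Lemma~\ref{lem:potential}, at each level
\[
\sum_vR_v^2\le128B_1B_2+144\mu^{-2}NN_0\log(1+N\rho^4).
\]
Since $K\le F\le NN_0$ and $J+1\le N_0$, we have $N/\xi\le32W^2$. Then \eqref{eq:parameters} gives $\eta^{-2}=O(W^{4/(r+1)})$. There are $O(\log W)$ levels, and each list $E_v$ is read by at most four children. The total length of all lists read, including $C$ at the root, is therefore at most
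\[
(B_1B_2+K^2N)\,W^{4/(r+1)}\poly(N_0,\log W).
\]

\medskip\noindent\textbf{Cost of the operations.}
Store each polynomial in the monomial basis of $\theta$, which has $Q\le(N_0+1)^r$ elements. In the rest of the proof we omit factors polynomial in $N_0$, $m_\Theta$, $r$, and $\log W$.

Line~\ref{line:fit} costs $|I_v|+Q$, because $\Omega_v$ is described by $m_\Theta$ linear and $O(\log W)$ ellipsoidal constraints. Retiring an observation costs $Q^2$: we compute the Taylor polynomial of $\phi_i$ by truncated power series arithmetic, or by one query in the black-box model, and substitute $u=A_i\theta$.

The set $\{t\in v:t\ge e(i)\}$ is a rectangle. An addition over a rectangle is recorded by at most four signed entries in a difference array, and one pass of two-dimensional cumulative sums applies all additions of a level in time $B_1B_2Q$. The initial tables of $|S_t|$ and $G_{S_t}$ are built in the same way in time $N+B_1B_2$. Adding these costs proves the claim.
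\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{The algorithm.}
For $K=1,2,4,\dots$ with $K\le F$, run Algorithm~\ref{alg:grid} on every grid, and stop at the first $K$ for which no run aborts. If there is no such $K$, fit every candidate leaf separately by Lemma~\ref{lem:ellipsoid}, with $\Omega=\Theta_\rho$, exact values and gradients, and $\xi=\eps/2$. In either case \eqref{eq:output} holds for every candidate leaf. Then solve \eqref{eq:bellman} with $\widehat H=\lambda N_0+\widehat\cL$ in place of each finite leaf cost, indexing the states by their conjunctions.

\medskip\noindent\textbf{Optimality.}
By \eqref{eq:output}, $H-\eps/4\le\widehat H\le H+3\eps/4$. The objective is additive over leaves, so induction on the remaining depth shows that the recursion returns a feasible tree minimizing the sum of $\widehat H$. A tree has at most $2^D$ leaves. This minimum is therefore at most $V([N],0)+\frac34\,2^D\eps$. The true objective of the returned tree at the reported parameters is larger by at most $\frac14\,2^D\eps$.

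\medskip\noindent\textbf{Complexity.}
There are at most $M_{D-2}$ cells $C$, each extracted in time $O(ND)$. For each of them there are at most $4N_0^2$ pairs of chains, and the products $B_1B_2$ sum to at most $16F^2$. By Proposition~\ref{prop:work}, one guess costs $O(M_{D-2}(F^2+K^2N)\Gamma_r)$. There are $O(\log W)$ guesses, and by Proposition~\ref{prop:correct} none exceeds $\min\{2\kappa,F\}$.

The separate fits occur only if a guess larger than $F/2$ aborted, in which case $\kappa>F/2$. They cost $O(M_DN\Gamma_r)$. This is within the stated bound because $M_{d+1}\le(1+2F)M_d$ for all $d$. Finally, the recursion performs $O(M_D+FM_{D-1})=O(F^2M_{D-2})$ table operations, each in time $\poly(D,\log W)$. The last assertion of the theorem follows by substituting $r$ and using $W\ge N_0\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
\textbf{A common region.}
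Let $R=1+\log\bar\kappa$. Let $\mathcal A$ consist of all rows $a_{ij}$ and the coordinate vectors of $\R^{N_0}$ divided by $\rho$. Then $\mathcal A$ spans $\R^{N_0}$, and $|a^\top\theta_S|\le R$ for all $a\in\mathcal A$ and all candidate leaves $S$.

\citet{Awerbuch2008} show that $O(N_0^2\log N_0)$ linear optimizations over a compact spanning set suffice to find a basis within it that expresses every member with coefficients in $[-2,2]$. Let $b_1,\dots,b_{N_0}$ be such a basis for $\mathcal A$; it is found in time $O(N)$. In the coordinates $z(\theta)=(b_k^\top\theta)_k$, we have $\|A_i\Delta\|\le2N_0\sqrt J\,\|z(\Delta)\|_\infty$. Define
\[
\Omega=\{\theta\in\Theta_\rho:\|z(\theta)\|_\infty\le R+1\}.
\]
This set contains every $\theta_S$. Since $\Lambda\ge2\rho^2$, it also contains $\theta_S+\Lambda^{-1}(\Theta_\rho-\theta_S)$.

\medskip\noindent\textbf{Additive statistics.}
Divide the cube $\|z\|_\infty\le R+1$ into $O(R^{N_0})$ subcubes of side at most $1/(4N_0\sqrt J)$. On a subcube, each $A_i\theta$ is within $1/4$ of its value at the center. Let the statistic of observation $i$ be the list of degree-$r$ Taylor polynomials of $\ell_i$ about all the centers.

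Given the sum of the statistics over $S$, answer a query at $\theta\in\Omega$ with the value and gradient of the polynomial for a subcube containing $z(\theta)$. Apply \eqref{eq:taylor} with $\eta=1/4$ and use $\|A_i(\theta'-\theta)\|\le2\rho^2$. Both errors in \eqref{eq:oracle} are then at most $8N\rho^2(r+1)2^{-r}$. For a suitable $r=O(\log W)$, Lemma~\ref{lem:ellipsoid} applies with $\xi=\eps/2$ and yields \eqref{eq:output}. Computing one statistic takes time $(Rr)^{O(N_0)}$, and fitting one leaf takes time $(Rr)^{O(N_0)}\poly(m_\Theta)$.

\medskip\noindent\textbf{Summation.}
Every candidate leaf appears in the $D$-dimensional grid of some $D$-tuple of chains. There are $O(1)$ such grids, with $O(F^D)$ points in total. In each grid, place the statistic of each observation at its entry point and take cumulative sums along the $D$ axes. This produces all required sums with $O(N+F^D)$ additions of statistics. The tree is then obtained as in Appendix~\ref{app:main}.
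\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Implied constants depend only on $D$ and $r$. We build an MNL instance in which many trees tie, and then perturb one loss.

\medskip\noindent\textbf{Parameters.}
Let $B=F/D$, $q=\lceil\log_2B\rceil$, $J=4Dq$, and $T=4D^2J(B+1)$. Thus $T\ge F$, and $T$ is of order $F\log F$. Put
\[
m=\Bigl\lfloor\frac N{(D+2)T}\Bigr\rfloor,\qquad \sigma=\frac\nu{2T}\le\frac12,\qquad n_{\rm P}=\Bigl\lfloor\frac{\nu\sigma m}2\Bigr\rfloor\le\frac{Tm}4 .
\]
If $c_1$ is large enough, then $m\ge1$, $n_{\rm P}\ge1$, and $n_{\rm P}\ge\nu^2N/\{16(D+2)T^2\}$. Set $\lambda=0$ and $N_{\min}=Tm$.

The polyhedron $\Theta$ fixes $\alpha_j=-\log\nu$ and $\beta=0$, and it lets $\gamma_j=2-z_j$ for
\[
z\in Z:=\Bigl\{z\in[-1,1]^J:\sum_jz_j=0\Bigr\}.
\]
Each observation will face a single price $p\in[0,1]$ for all products. Its loss is
\[
\Psi_p(z)+\mathbb I\{y\ne0\}\{\log\nu+p(2-z_y)\},\qquad
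\Psi_p(z)=\log\Bigl(1+\nu^{-1}\sum_{j=1}^Je^{-p(2-z_j)}\Bigr).
\]
On $\Theta$, all choice probabilities are at least $e^{-3}/\{\nu(J+1)\}$. So $\kappa=O(\nu\log F)$ wherever the minimizers lie.

Choose distinct vectors $b(1),\dots,b(B)\in\{\pm1\}^q$. Define two vectors in $\{\pm1\}^{4q}$ by
\[
s(a)=(b(a),-b(a),b(a),-b(a)),\qquad s_0=(\mathbf1,\mathbf1,-\mathbf1,-\mathbf1).
\]
Both have coordinate sum zero, and $\langle s(a),s_0\rangle=0$. Divide the products into $D$ groups of size $4q$. For $f\in[D]$ and $a\in[B]$, let $g_f(a)\in\mathbb Z^J$ equal $Ds(a)$ on group $f$ and $s_0$ on each other group. Set $g_f(0)=g_f(B+1)=0$.

\medskip\noindent\textbf{Observations.}
There are $D$ covariates, each with values $0,\dots,B+1$ and thresholds $1,\dots,B$. Since $\beta=0$, they can be rescaled to $[0,1]$ without changing any loss. The bounds on $N_0$, $m_\Theta$, and $\rho$ then hold. Let $\mathbf e_f$ be the $f$th coordinate vector of $\R^D$. There are three kinds of observations.
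\begin{itemize}
\item \emph{Selectors} face price $\sigma$. For $f\in[D]$, $a\in[B+1]$, and $j\in[J]$, exactly $m\{2D+g_f(a)_j-g_f(a-1)_j\}\ge0$ selectors have covariates $a\mathbf e_f$ and choose product $j$. There are $Tm/2$ selectors in all.
\item \emph{Probes} face price $1$, have covariates $0$, and do not purchase. There are $n_{\rm P}$ of them.
\item \emph{Fillers} face price $0$ and do not purchase, so their loss is constant. Place $N_{\min}$ fillers at each of the $D+1$ sites $0,(B+1)\mathbf e_1,\dots,(B+1)\mathbf e_D$. At most $(D+2)Tm\le N$ observations have now been used. Add further fillers at $0$ to reach $N$.
\end{itemize}

\medskip\noindent\textbf{Feasible trees.}
Selectors and probes together number fewer than $N_{\min}$, so each leaf contains a filler site. A split on covariate $f$ separates the site $(B+1)\mathbf e_f$ from all other sites. Hence only the node containing $0$ can be split, and each covariate can be used at most once. A tree that uses all $D$ covariates induces a partition determined by its thresholds $t\in[B]^D$. It has the \emph{main leaf} $\{x\le t\}$ and the \emph{side leaves} $\{x_f>t_f\}$. Since $\lambda=0$, any other feasible solution can be refined into one of these with the same objective by copying parameters. We may thus assume that the algorithm outputs some $t\in[B]^D$.

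\medskip\noindent\textbf{All threshold vectors tie.}
Consider a leaf with $n$ selectors and $n'$ probes. The counts telescope, so the number of its selectors choosing product $j$ is $n/J+mg_j$. Here $g=\sum_fg_f(t_f)$ for the main leaf and $g=-g_f(t_f)$ for side leaf $f$. In both cases $|g_j|\ge1$ for all $j$, and $z^*=\operatorname{sign}(g)$ lies in $Z$. For the main leaf, $g$ equals $Ds(t_f)+(D-1)s_0$ on group $f$, so
\[
z^*=z(t):=(s(t_1),\dots,s(t_D)),\qquad\|g\|_1=\langle g,z(t)\rangle=DJ .
\]
For a side leaf, $\|g\|_1=4q(2D-1)$.

Apart from a fixed constant for each observation, the loss of the leaf on $Z$ is
\[
\Phi(z)-\sigma m\langle g,z\rangle,\qquad\Phi=n\Psi_\sigma+n'\Psi_1 .
\]
We have $\partial\Psi_p/\partial z_j=p\pi_j$, and the probabilities of two products differ by at most $\min\{2p,1\}/\nu$. Any two partial derivatives of $\Phi$ at $z^*$ therefore differ by at most
\[
\frac{Tm}2\cdot\frac{2\sigma^2}\nu+\frac{n_{\rm P}}\nu\le\sigma m .
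\]
Since $\Phi$ is convex and $z-z^*$ has coordinate sum zero, it follows that $\Phi(z)\ge\Phi(z^*)-\frac12\sigma m\|z-z^*\|_1$. Also $\langle g,z^*-z\rangle\ge\|z-z^*\|_1$. Writing $\cL(z)$ for the loss of the leaf, we obtain
\begin{equation}\label{eq:sharp}
\cL(z)-\cL(z^*)\ge\frac{\sigma m}2\|z-z^*\|_1\ge\frac1\nu\|z-z^*\|_1,\qquad z\in Z,
\end{equation}
where the last step uses $n_{\rm P}\ge1$. Each leaf is thus minimized at its own $z^*$. By symmetry, $\Psi_p$ takes the same value at all sign vectors in $Z$, and the norms $\|g\|_1$ do not depend on $t$. All $B^D$ threshold vectors therefore have the same optimal objective $V_0$.

\medskip\noindent\textbf{Hidden perturbations.}
Fix a smooth $\chi_0:\R\to[0,1]$ with $\chi_0(0)=1$ that vanishes on $[1/2,\infty)$, and let $\chi(u)=\chi_0(\|u\|^2)$. A derivative of $\chi$ at $u$ along a direction $h$ depends only on the restriction of $\chi$ to the span of $u$ and $h$. Hence the derivatives of order at most $r+1$ have norm $O(1)$, independently of $J$.

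The utility vector of a probe is $u=z-(2+\log\nu)\mathbf1$. Let $u(t)$ be its value at $z=z(t)$. For a probe $i$ and $t\in[B]^D$, define instance $(i,t)$ by replacing $\phi_i(u)$ with
\[
\phi_i(u)-\zeta\chi(u-u(t)),\qquad\zeta=\frac{c}{\nu J^2}.
\]
On the support of the perturbation, every $u_j$ lies in $[-\log\nu-4,0]$. There Lemma~\ref{lem:regular} gives $\nabla^2\psi\succeq e^{-4}\nu^{-1}(J+1)^{-2}I$. That lemma also leaves slack in the other two conditions of \eqref{eq:regular}. The perturbed loss is therefore regular for a small enough constant $c\in(0,1]$. Distinct points $u(t)$ are at distance at least $2$, so the perturbations of one probe have disjoint supports.

In instance $(i,t)$, the thresholds $t$ achieve objective at most $V_0-\zeta$. Consider $t'\ne t$. The perturbation affects only the main leaf, and only at points with $\|z-z(t)\|<1$. Such points have $\|z-z(t')\|_1\ge1$, so by \eqref{eq:sharp} their unperturbed loss exceeds the minimum by at least $1/\nu\ge\zeta$. Hence every solution with thresholds $t'$ has objective at least $V_0$. A solution within $\zeta/2$ of the optimum must therefore have thresholds $t$.

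\medskip\noindent\textbf{Counting queries.}
Draw $(i,t)$ uniformly from the $n_{\rm P}B^D$ pairs. Consider an algorithm that makes at most $n_{\rm Q}$ queries on each of these instances, and fix its random bits. Run it on the unperturbed instance, stopping it if it attempts more than $n_{\rm Q}$ queries. Each query lies in the support of the perturbation for at most one pair. On every pair that is not hit, the algorithm sees the same answers and returns the same thresholds. Its success probability is thus at most
\[
\frac{n_{\rm Q}}{n_{\rm P}B^D}+\frac1{B^D}.
\]
The same bound holds after averaging over the random bits. Since $B^D\ge4$, success with probability $2/3$ requires $n_{\rm Q}\ge n_{\rm P}B^D/3$. This is at least a constant times $\nu^2NF^{D-2}/\log^2F$, and $\zeta/2$ is at least a constant times $1/(\nu\log^2F)$. Taking $c_0$ to be the smaller of the two constants completes the proof.
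\end{proof}

\end{document}
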